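\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Example}{Example}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\aX}{\widetilde X}
\newcommand{\aW}{\widetilde W}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\err}{\mathfrak e}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
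\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[Stochastic policies executed with finitely many switches]{Root-Exponential Accuracy of Stochastic Policies Executed with Finitely Many Switches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In continuous-time reinforcement learning, a stochastic policy is executed through a piecewise constant control, and the resulting state only approximates the aggregated dynamics of the policy. We ask how small the total variation distance between the two path laws can be when the action may change $N$ times. For Gaussian policies in a known, nondegenerate, control-affine system, we construct a randomized execution with error at most $Ce^{-c\sqrt N}$. We prove a matching lower bound $e^{-C\sqrt N}$ for all executions, under a pointwise condition which says that a linear matrix equation has no positive semidefinite solution. The condition holds for linear-quadratic regulators. If the equation instead has a regular positive definite solution, a fixed expected number of switches gives arbitrarily small error. For compact action sets, under an analogous condition, the optimal error is of order $N^{-1}$, while independent sampling on a uniform grid has error of order $N^{-1/2}$.
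\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Stochastic policies in continuous time}
Many algorithms for continuous-time reinforcement learning (RL) are derived in the exploratory framework of \cite{WZZ}. There a stochastic policy is represented by its \emph{aggregated dynamics}, a diffusion whose coefficients are averaged over the actions. An actual agent has to choose one action and keep it for some time. Jia, Ouyang and Zhang \cite{JOZ} study the \emph{sampled dynamics}, in which a fresh action is drawn at each of $N$ grid points. They prove that the error is $O(N^{-1})$ for smooth functions of the state at a fixed time, and $O(N^{-1/2})$ pathwise if the volatility is uncontrolled.

\subsection*{Execution with a budget of switches}
In that analysis the sampling noise is an error to be averaged out. It also has a second effect: it hides the action from anyone who sees only the state. Such an observer keeps revising an estimate of the action. The drift of the state in its own filtration therefore reacts continuously to the path, even while the action is frozen. This suggests that a well-chosen randomization could imitate continuous feedback, and it leads to two questions.
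\begin{description}
\item[Q1] How close in total variation can the law of the whole state path be to that of the aggregated dynamics, if the action changes only $N$ times?
\item[Q2] Which features of the policy and of the action set determine the answer?
\end{description}

\subsection*{Our contributions}
We consider systems with nondegenerate, uncontrolled volatility.
\begin{itemize}
\item For Gaussian policies and drifts that are affine in the action, $N$ switches suffice for an error $Ce^{-c\sqrt N}$. Under the condition (H.\ref{H:obstruction}), no execution has an error below $e^{-C\sqrt N}$ (Theorem \ref{thm:main}). The upper bound respects the budget on every path, and the lower bound assumes it only in expectation. For example, a Brownian motion with an adapted piecewise constant drift can be within total variation $\varepsilon$ of an Ornstein--Uhlenbeck process using $O(\log^2(1/\varepsilon))$ pieces, and this order is necessary.
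\item The actions can be kept faithful to the policy. With $N$ expected switches and the same order of accuracy for the state, the conditional law of the action given the state history stays within $O(1/N)$ of the policy (Theorem \ref{thm:faithful}).
\item A condition such as (H.\ref{H:obstruction}) is needed. It says that a linear matrix equation has no positive semidefinite solution at some point. If the equation has a regular positive definite solution everywhere, the optimal error is zero at a finite expected budget (Theorem \ref{thm:zero}).
\item Unbounded actions are needed as well. For compact action sets, the corresponding optimal error is of order $1/N$, and the sampled dynamics of \cite{JOZ} have error of order $N^{-1/2}$ (Theorem \ref{thm:compact}).
\end{itemize}
These results describe what piecewise constant controls can achieve. Our executions use the coefficients of the system and observe the state continuously. The budget counts changes of the action, and does not count observations or computation.

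\subsection*{Our approaches and key technical challenges}
We treat the filter, that is, the conditional law of the action given the state history, as the process to be controlled. Bayes' rule dictates its martingale part. The agent can move it by $w$ in total variation at the price of $w$ expected switches. Keeping its mean within $\delta$ of the mean of the policy takes about $\delta^{-2}$ corrections of size $\delta$, and so costs about $\delta^{-1}$ switches when the actions are bounded.

With unbounded actions, the same correction can be made by moving a mass $\delta^2/\eta$ over a distance $\eta/\delta$. The cost is then $1/\eta$, whatever the value of $\delta$, and the variance of the filter increases by about $\eta$. One such component improves the accuracy only by a constant factor, so we stack $J$ of them with $\eta=1/J$. This gives accuracy $8^{-J}$ for $O(J^2)$ switches.

The lower bound has to cover actions of arbitrary size, with no uniform moment bound. We truncate the action at every dyadic scale and prove an occupation time inequality for each truncated conditional mean. A discrete Riccati-type argument then shows that the costs of the scales add up to at least $cJ^2$.

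\subsection*{Most related works}
Convergence of sampled dynamics is studied in \cite{STZ,BT,JOZ,CL}. Approximation of relaxed controls by strict ones is the subject of the chattering lemma; see \cite{EKNJ} and the recent work \cite{Kot}. Rates for optimal values appear in \cite{JPR,PZZ}, and \cite{KM} approximates the semigroup of a diffusion by a hidden Markov model. We know of no earlier result on the optimal path-space total variation error under a switching budget.

If the action is a function of the state history, the relative entropy between the two path laws is a mean square tracking error. Fukasawa \cite{Fuk} and Cai, Rosenbaum and Tankov \cite{CRT} give sharp asymptotic lower bounds for such errors, which are of order $1/N$ for $N$ interventions. Theorem \ref{thm:faithful} shows that private randomization brings the relative entropy down to $Ce^{-c\sqrt N}$.

Several of our ingredients are known. R\'asonyi, Schachermayer and Warnung \cite{RSW} hide a drift by making its conditional mean vanish, and restart their construction to keep the filter under control. Their drift is not piecewise constant. Example \ref{ex:exact} is a classical instance of the intertwining of Rogers and Pitman \cite{RP}. Coupling consecutive draws to save switches is the lazy sampling of online learning \cite{KV,SK}; we apply it to the filter. The covariation formula behind Lemma \ref{lem:occ} is that of nonlinear filtering \cite{FKK}. The rate $e^{-c\sqrt N}$ and the use of geometrically spaced scales recall Newman's rational approximation of $|x|$ \cite{New}, although we use no result from that theory.

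\subsection*{Organization of the paper}
Section \ref{sec:prelim} recalls the aggregated and sampled dynamics. Section \ref{sec:setup} defines executions and states three lemmas on their filters. The main results are in Section \ref{sec:results}, applications in Section \ref{sec:app}, and proofs in Section \ref{sec:proofs}. Appendix \ref{sec:appendix} proves the lemmas.

\section{Preliminary}\label{sec:prelim}

\subsection{Aggregated and sampled dynamics}
Fix $T>0$, $x_0\in\R^d$ and a closed action set $A\subset\R^m$. The controlled state follows
\begin{equation}\label{eq:sde}
\dd X_t=b(t,X_t,a_t)\,\dd t+\sigma(t,X_t)\,\dd W_t,\qquad X_0=x_0,
\end{equation}
where $W$ is a $d$-dimensional Brownian motion. A stochastic policy is a probability kernel $\bpi(\dd a|t,x)$ on $A$. Its aggregated dynamics are
\begin{equation}\label{eq:agg}
\dd\aX_t=\tilde b(t,\aX_t)\,\dd t+\sigma(t,\aX_t)\,\dd W_t,\quad \aX_0=x_0,\qquad \tilde b(t,x)=\int_A b(t,x,a)\,\bpi(\dd a|t,x).
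\end{equation}
We write $\Q$ for the law of $\aX$ on $C([0,T];\R^d)$. Let $\mathscr G_n$ be the grid $t_k=kT/n$. The sampled dynamics $X^{\mathscr G_n}$ of \cite{JOZ} solve \eqref{eq:sde} with an action that is drawn afresh from $\bpi(\cdot|t_k,X_{t_k})$ and held on $[t_k,t_{k+1})$.

We take the volatility to be uncontrolled because it can be read off the path. For instance, if $\dd X_t=a_t\dd W_t$ and $\bpi$ is uniform on $A=\{1,2\}$, every $A$-valued control gives a law singular to the aggregated one.

\subsection{A policy that needs no switch}
The following example shows how a frozen random action can act as a feedback.

\begin{Example}\label{ex:exact}
Let $\dd X_t=a\,\dd t+\dd W_t$ with $X_0=0$, where $a\sim\mathcal N(0,1)$ is drawn once. Given the path up to time $t$, the action has law
\[
\bpi(\cdot|t,X_t)=\mathcal N\Big(\frac{X_t}{1+t},\frac1{1+t}\Big).
\]
Hence $X$ has drift $X_t/(1+t)$ in its own filtration, and its law is exactly that of the aggregated dynamics of $\bpi$. The slope of this feedback equals the conditional variance of the action. A stabilizing feedback would call for a negative variance, which is the obstruction behind our lower bounds.
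\end{Example}

\section{Probabilistic Setup for Executions and Their Filters}\label{sec:setup}

We write $|\cdot|$ for Euclidean norms of vectors and matrices, $\nabla$ for the Jacobian in $x$, and $\TV(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$. The constants $c,C>0$ depend only on $T,x_0,A,b,\sigma,\bpi$ and may change from line to line. The next assumption is in force throughout.

\begin{Assumption}\label{H:standing}
The functions $b$ and $\sigma$ are continuous, $\sigma$ and $\sigma^{-1}$ are bounded, and
\[
|b(t,x,a)|\le C(1+|x|+|a|),\qquad \int_A|a|^2\,\bpi(\dd a|t,x)\le C(1+|x|^2).
\]
Moreover, $b,\tilde b,\sigma$ are locally Lipschitz in $x$, locally uniformly in the other variables.
\end{Assumption}

\subsection{Executions}

\begin{Definition}\label{def:exec}
An \emph{execution} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $W$ for this filtration, an adapted right-continuous step process $a$ with values in $A$ and $\E\int_0^T|a_t|^2\dd t<\infty$, and the solution $X$ of \eqref{eq:sde}. Its number of \emph{switches} is $S=\#\{t\in(0,T]:a_t\ne a_{t-}\}$, and its \emph{error} is $\TV(\Law(X),\Q)$.

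Let $\err(N)$ be the infimum of the error over executions with $\E S\le N$, and let $\bar\err(N)$ be the infimum over executions with $S\le N$ almost surely.
\end{Definition}

Clearly $\err(N)\le\bar\err(N)$. Put
\[
\theta(t,x,a)=\sigma^{-1}(t,x)\big(b(t,x,a)-\tilde b(t,x)\big),\qquad
\cD f=\partial_tf+\nabla f\,b+\tfrac12\tr(\sigma\sigma^\top\nabla^2f),
\]
where $\cD$ acts componentwise on functions of $(t,x,a)$. The \emph{filter} $p_t$ of an execution is the optional version of the conditional law of $a_t$ given $\cF^X_t$, where $(\cF^X_t)$ is the usual augmentation of the filtration of $X$. For a vector-valued $f$ we write
\begin{equation}\label{eq:Z}
\begin{gathered}
p_t(f)=\int_A f(t,X_t,a)\,p_t(\dd a),\qquad \hth_t=p_t(\theta),\\
Z_t(f)=p_t(f\theta^\top)-p_t(f)\hth_t^\top+p_t(\nabla f)\,\sigma(t,X_t).
\end{gathered}
\end{equation}

We use the following standard facts \cite[Chapter 7]{LS}, which apply because $\E\int_0^T|\theta(t,X_t,a_t)|^2\dd t<\infty$. There is an $(\cF_t^X)$-Brownian motion $I$, the innovation, such that $\dd X=(\tilde b+\sigma\hth)\dd t+\sigma\dd I$. The law of $X$ is absolutely continuous with respect to $\Q$. Its density process $L$ satisfies, almost surely along $X$,
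\begin{equation}\label{eq:density}
1/L_t=\exp\Big(-\int_0^t\hth_s\cdot\dd I_s-\frac12\int_0^t|\hth_s|^2\dd s\Big).
\end{equation}
The relative entropy is therefore $\frac12\E\int_0^T|\hth_t|^2\dd t$, and Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\TV(\Law(X),\Q)\le\frac12\Big(\E\int_0^T|\hth_t|^2\dd t\Big)^{1/2}.
\end{equation}

\subsection{Executions with a prescribed filter}
For the upper bounds we design the filter first. Work on the canonical space under $\Q$, with coordinate process $X$, augmented filtration $(\cF_t)$ and Brownian motion $\aW=\int\sigma^{-1}(\dd X-\tilde b\,\dd t)$. An action may carry a label in $\{0,\dots,J\}$, which has no effect on $b$. Set
\[
\cE_{s,t}(a)=\exp\Big(\int_s^t\theta(r,X_r,a)\cdot\dd\aW_r-\frac12\int_s^t|\theta(r,X_r,a)|^2\dd r\Big).
\]
We use the pathwise version of the stochastic integral \cite{Kar}. It is jointly measurable and permits the substitution of an action chosen at time $s$.

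A \emph{plan} consists of stopping times $0=\tau_0\le\tau_1\le\cdots$, almost surely only finitely many of them in $[0,T]$, and $\cF_{\tau_k}$-measurable probability measures $\nu_k$ on the labelled actions. It defines probability measures $p_t$ and $\nu_k^-$ by Bayes' rule:
\begin{equation}\label{eq:bayes}
p_t(\dd a)\propto\cE_{\tau_k,t}(a)\,\nu_k(\dd a)\quad(\tau_k\le t<\tau_{k+1}),\qquad
\nu_{k+1}^-(\dd a)\propto\cE_{\tau_k,\tau_{k+1}}(a)\,\nu_k(\dd a).
\end{equation}
We need plans in two cases only: $\theta$ is bounded, or $\theta$ is affine in $a$ and each $\nu_k$ is a finite Gaussian mixture. The stochastic Fubini theorem applies in both. Let $\hth_t=p_t(\theta)$ and $I=\aW-\int\hth\,\dd t$. Then the normalizing constant $\ell_t=\nu_k(\cE_{\tau_k,t})$ and the density $\omega_t=\cE_{\tau_k,t}/\ell_t$ satisfy
\begin{equation}\label{eq:weights}
\dd\ell_t=\ell_t\,\hth_t\cdot\dd\aW_t,\qquad \dd\omega_t(a)=\omega_t(a)\big(\theta(t,X_t,a)-\hth_t\big)\cdot\dd I_t.
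\end{equation}
In the Gaussian case, the product rule gives, between the times $\tau_k$,
\begin{equation}\label{eq:KS}
\dd p_t(f)=p_t(\cD f)\,\dd t+Z_t(f)\,\dd I_t
\end{equation}
for every polynomial $f$ in $a$ whose coefficients are $C^{1,2}$ in $(t,x)$ and may depend on the label.

\begin{Lemma}\label{lem:realize}
Consider a plan of either kind for which $\hth$ and $p_t(|a|^2)/(1+|X_t|^2)$ are bounded. Let $\Pi_k$ be $\cF_{\tau_k}$-measurable Markov kernels with $\nu_k^-\Pi_k=\nu_k$. Then there is an execution that draws its first action from $\nu_0$, applies $\Pi_k$ with fresh randomness at time $\tau_k$, and holds the action otherwise. Its filter is $p$. The law of its state is equivalent to $\Q$ and does not depend on the choice of the kernels. If the kernels are maximal couplings, then
\begin{equation}\label{eq:cost}
\E S\le\E\sum_{k\ge1:\,\tau_k\le T}\TV(\nu_k^-,\nu_k).
\end{equation}
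\end{Lemma}

\subsection{Constraints on the filter}
The lower bounds rest on two lemmas about arbitrary executions. Let $\tau_R=T\wedge\inf\{t:|X_t|\ge R\}$ and $\mu=\dd t\otimes\PP$ on $[0,T]\times\Omega$. The first lemma says that a small error forces $\hth$ to be small on a substantial set.

\begin{Lemma}\label{lem:good}
Let $O\subset[0,T]\times\R^d$ be nonempty and relatively open. There are $R>|x_0|$ and $K,c_*,\varepsilon_*>0$ with the following property. If $0<\varepsilon\le\varepsilon_*$ and an execution has error at most $\varepsilon$, then
\[
\Gamma=\{t<\tau_R,\ (t,X_t)\in O,\ |\hth_t|\le K\varepsilon\}\quad\text{satisfies}\quad\mu(\Gamma)\ge c_*.
\]
\end{Lemma}

The second says that it takes many switches to keep a volatile conditional mean near zero.

\begin{Lemma}\label{lem:occ}
Let $R>|x_0|$. Let $f(t,x,a)\in\R^k$ be measurable and $C^{1,2}$ in $(t,x)$, with $f,\nabla f,\cD f$ bounded on $\{|x|\le R\}$. For an execution with $\E S<\infty$, write $f_t=f(t,X_t,a_t)$ and
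\[
\mathcal V(f)=\E\Big[|f_{\tau_R}|+\sum_{0<t\le\tau_R}|f_t-f_{t-}|+\int_0^{\tau_R}|\cD f(t,X_t,a_t)|\,\dd t\Big].
\]
Then for all $r>0$,
\[
\E\int_0^{\tau_R}|Z_t(f)|^2\,\mathbf 1_{\{|p_t(f)|\le r\}}\,\dd t\le 6kr\,\mathcal V(f).
\]
\end{Lemma}

\section{Error Estimates under a Switching Budget}\label{sec:results}

\subsection{Gaussian policies}

\begin{Assumption}\label{H:gauss}
$A=\R^m$, $b(t,x,a)=b_0(t,x)+B(t,x)a$ with $B$ bounded, and $\bpi(\cdot|t,x)=\mathcal N(u(t,x),\Sigma(t,x))$. The functions $u$ and $\Sigma$ are $C^{1,2}$, and $\Sigma,\Sigma^{-1},\nabla u,\nabla\Sigma$ are bounded. The time derivatives and the second space derivatives of $u$ and $\Sigma$ are bounded by $C(1+|x|)$.
\end{Assumption}

The relation between slope and variance in Example \ref{ex:exact} takes the general form
\begin{equation}\label{eq:matrix}
VB^\top=\nabla u\,\sigma\sigma^\top,
\end{equation}
an equation for a symmetric $m\times m$ matrix $V$.

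\begin{Assumption}\label{H:obstruction}
At some point $(t_*,x_*)$, the matrix $B$ has rank $m$ and \eqref{eq:matrix} has no positive semidefinite solution.
\end{Assumption}

For $d=m=1$ this means that $B\,\partial_xu<0$ somewhere. For $B=\sigma=\Id$ it means that $u(t,\cdot)$ is not the gradient of a convex function for some $t$.

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{H:standing}) and (H.\ref{H:gauss}) hold. Then $\bar\err(N)\le Ce^{-c\sqrt N}$ for all integers $N\ge1$. If (H.\ref{H:obstruction}) also holds, then
\[
e^{-C\sqrt N}\le\err(N)\le\bar\err(N)\le Ce^{-c\sqrt N},\qquad N\ge1.
\]
\end{Theorem}
\begin{proof}
See Sections \ref{sec:upper} and \ref{sec:lower}.
\end{proof}

The law $\Q$ depends on the policy only through its mean. The next theorem shows that the whole action distribution can be followed at the same time.

\begin{Theorem}\label{thm:faithful}
Suppose (H.\ref{H:standing}) and (H.\ref{H:gauss}) hold, and write $y=a-u(t,x)$. For all sufficiently large $n$ and all integers $1\le J\le\sqrt n$, there is an execution with $\E S\le Cn$ whose filter satisfies, almost surely for all $t$,
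\[
|p_t(y)|\le\frac{8^{-J}}n,\qquad
\TV\big(p_t,\bpi(\cdot|t,X_t)\big)\le\frac Cn,\qquad
|p_t(yy^\top)-\Sigma(t,X_t)|\le\frac{CJ^2}n.
\]
In particular, its error is at most $C8^{-J}/n$.
\end{Theorem}

When the slope of the feedback can be supplied by a true covariance, the behaviour of $\err(N)$ changes.

\begin{Theorem}\label{thm:zero}
Suppose (H.\ref{H:standing}) and (H.\ref{H:gauss}) hold, and \eqref{eq:matrix} has a positive definite solution $V(t,x)$ with the regularity and bounds required of $\Sigma$ in (H.\ref{H:gauss}). Then $\err(N_0)=0$ for some finite $N_0$.
\end{Theorem}

Theorems \ref{thm:faithful} and \ref{thm:zero} are proved in Section \ref{sec:upper}.

\begin{Remark}
For $\dd X_t=a_t\dd t+\dd W_t$, the policy $\mathcal N(-x,1)$ thus needs of order $\log^2(1/\varepsilon)$ expected switches to reach accuracy $\varepsilon$. The policy $\mathcal N(x,1)$ needs a number independent of $\varepsilon$. We do not claim that the infimum in Theorem \ref{thm:zero} is attained. We do not identify the constant in the exponent of Theorem \ref{thm:main}. In the borderline case where the solution of \eqref{eq:matrix} is positive semidefinite but degenerates, we prove only the upper bound.
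\end{Remark}

\subsection{Compact action sets}

\begin{Assumption}\label{H:compact}
$A$ is compact. The function $\theta$ is bounded and $C^{1,2}$ in $(t,x)$, and $\theta$ and these derivatives are continuous in $(t,x,a)$. Moreover,
$\TV(\bpi(\cdot|t,x),\bpi(\cdot|t',x'))\le C(|t-t'|^{1/2}+|x-x'|)$.
\end{Assumption}

\begin{Theorem}\label{thm:compact}
Suppose (H.\ref{H:standing}) and (H.\ref{H:compact}) hold.
\begin{enumerate}
\item For each $n\ge1$ there is an execution with $\E S\le C\sqrt n$ whose state has the same law as $X^{\mathscr G_n}$. Moreover, $\TV(\Law(X^{\mathscr G_n}),\Q)\le C/\sqrt n$, and $\err(N)\le C/N$ for $N\ge1$.
\item Suppose that at some point $(t_*,x_*)$ no probability measure $\nu$ on $A$ satisfies
\begin{equation}\label{eq:compactcond}
\nu(\theta)=0\quad\text{and}\quad\nu(\theta\theta^\top+\nabla\theta\,\sigma)=0.
\end{equation}
Then $\err(N)\ge c/N$ and $\TV(\Law(X^{\mathscr G_n}),\Q)\ge c/\sqrt n$ for all $N,n\ge1$.
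\end{enumerate}
\end{Theorem}
\begin{proof}
See Section \ref{sec:compactproof}.
\end{proof}

For smooth control-affine coefficients, with $u$ the mean of $\bpi$, the hypothesis of part (2) follows from (H.\ref{H:obstruction}). Indeed, where $B$ has rank $m$, \eqref{eq:compactcond} says that $\nu$ has mean $u$ and that its covariance solves \eqref{eq:matrix}.

\section{Applications}\label{sec:app}

\subsection{Accuracy of policy evaluation}
The first application covers rewards with no smoothness, such as indicators of exit events, together with rewards that depend on the action.

\begin{Proposition}\label{prop:value}
For the execution of Theorem \ref{thm:faithful} and every path functional $h\in L^2(\Q)$,
\[
|\E h(X)-\E h(\aX)|\le C8^{-J}n^{-1}\|h\|_{L^2(\Q)}.
\]
Moreover, the bias
\[
\Big|\E\int_0^Tr(t,X_t,a_t)\,\dd t-\E\int_0^T\!\!\int_Ar(t,\aX_t,a)\,\bpi(\dd a|t,\aX_t)\,\dd t\Big|
\]
is at most $C\|r\|_\infty/n$ if $r$ is bounded and measurable. It is at most $C_rJ^2/n$ if $r$ is a quadratic polynomial in $(x,a)$.
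\end{Proposition}

\subsection{Linear-quadratic regulators}
The optimal policies of entropy-regularized linear-quadratic problems with drift control are Gaussian, with a mean of the form below.

\begin{Proposition}\label{prop:LQ}
Let $b_0$ be linear in $x$, let $B$ be constant of rank $m$, and let $\sigma$ be constant and invertible. Let $\bpi(\cdot|t,x)=\mathcal N(-D^{-1}B^\top P_tx,\Sigma)$, where $D$ and $\Sigma$ are positive definite, and $P_t$ is positive semidefinite and $C^1$ in $t$. If $P_tB\ne0$ for some $t$, then $e^{-C\sqrt N}\le\err(N)\le\bar\err(N)\le Ce^{-c\sqrt N}$.
\end{Proposition}

Both propositions are proved in Section \ref{sec:appproof}.

\section{Proofs of Main Results}\label{sec:proofs}

Under (H.\ref{H:gauss}) we write $G=\sigma^{-1}B$ and $y=a-u(t,x)$. Then $\theta=Gy$ and $|b|\le C(1+|x|+|y|)$.

\subsection{A filter with many scales}\label{sec:ladder}
Assume (H.\ref{H:standing}) and (H.\ref{H:gauss}). Choose $\delta\in(0,1]$, an integer $J\ge1$, a number $\kappa_0\in\{0,-\delta\}$, and numbers $\eta_0,\dots,\eta_J$ with
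\[
\eta_0=\delta,\qquad \tfrac12\le\eta_{j+1}/\eta_j\le2,\qquad \eta_1+\dots+\eta_J\le1.
\]
For $0\le j\le J$ put
\[
\delta_j=8^{-j}\delta,\qquad w_j=\frac{\delta_j^2}{\eta_j},\qquad \kappa_j=\kappa_0+\sum_{i=1}^j\eta_i,\qquad
g_j=\eta_j+\sup_{t,x}\big|(\Sigma+\kappa_j\Id)G^\top-\nabla u\,\sigma\big|.
\]
Then $g_j\le C$, and
\begin{equation}\label{eq:param}
\frac{\delta_j}{\eta_j}\le4^{-j},\qquad \frac{\delta_j^2}{\eta_j^3}\le\frac{8^{-j}}\delta,\qquad
\frac1{128}\le\frac{w_{j+1}}{w_j}\le\frac1{32},\qquad
\frac{\eta_{j+1}^2}{\delta_{j+1}}\ge2\,\frac{\eta_j^2}{\delta_j}.
\end{equation}
Denote by $p^j$ the part of a measure $p$ that carries the label $j$, with $p^{J+1}=0$.

\begin{Proposition}\label{prop:ladder}
There are $\bar\delta,C>0$, independent of the choices above, such that for $\delta\le\bar\delta$ there is a plan satisfying the hypotheses of Lemma \ref{lem:realize} with the following properties.
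\begin{enumerate}
\item At all times, $|p_t(y)|\le\delta_J$ and $|p_t(yy^\top)-\Sigma-\kappa_J\Id|\le\eta_J$. The measure $p_t$ is within total variation $C\delta$ of $\bpi(\cdot|t,X_t)$ with label $0$, and $p_t^0(1)\ge1/2$. The same holds for all $\nu_k^-$ and $\nu_k$.
\item Each $\tau_k$ with $k\ge1$ has a level $j\in\{0,\dots,J\}$. The passage from $\nu_k^-$ to $\nu_k$, called a \emph{reset}, changes only $p^j$ and $p^{j+1}$ and preserves their total mass. This mass is at most $2w_j$ if $j\ge1$.
\item In the resulting executions, the number $\cR_j$ of resets of level $j$ satisfies
\begin{equation}\label{eq:resets}
w_j\cR_j\le C\Big(\frac{g_j^2}{\eta_j}+\frac{8^{-j}}\delta\Big)+4^{-j}\,\Xi_j,\qquad\text{where }\Xi_j\ge0\text{ and }\E e^{\Xi_j}\le C.
\end{equation}
\end{enumerate}
\end{Proposition}

\begin{proof}
\emph{Step 1: coordinates.} Each $p^j$ will be a multiple of a Gaussian law, and so is determined by its moments up to order two. Let $p^{\le j}=p^0+\dots+p^j$, and set
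\[
M_j=p^{\le j}(1),\qquad e_j=p^{\le j}(y),\qquad V_j=p^{\le j}(yy^\top),
\]
\[
\zeta_j=\Big(\frac{M_j-1+\sum_{j<i\le J}w_i}{w_j},\ \frac{e_j}{\delta_j},\ \frac{V_j-\Sigma(t,x)-\kappa_j\Id}{\eta_j}\Big).
\]
The measure $p$ has mass one exactly when the first coordinate of $\zeta_J$ vanishes.

Let $\rho=10^{-3}$. Fix $(t,x)$ and any values $\zeta_0,\dots,\zeta_J$ with $|\zeta_j|\le\rho$ and with that coordinate zero. Taking differences in $j$, the moments that these values prescribe satisfy, for $j\ge1$,
\[
|p^j(1)-w_j|\le129\rho\,w_j,\qquad |p^j(y)|\le9\rho\,\delta_j,\qquad |p^j(yy^\top)-\eta_j\Id|\le3\rho\,\eta_j.
\]
Note that $\delta_j^2/w_j^2=\eta_j/w_j$. After normalization, the prescribed covariance therefore lies between $\frac12(\eta_j/w_j)\Id$ and $2(\eta_j/w_j)\Id$, and the prescribed mean of $y$ has norm at most $(\eta_j/w_j)^{1/2}$. For $j=0$ the three moments are $1+O(\delta)$, $O(\delta)$ and $\Sigma+O(\delta)$.

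For small $\bar\delta$, all such values of the $\zeta_j$ thus come from a unique labelled mixture of nondegenerate Gaussians. This mixture has the properties in (1), since $\Sigma$ and $\Sigma^{-1}$ are bounded and $\sum_{j\ge1}w_j\le\delta$. By \eqref{eq:param} it also satisfies
\begin{equation}\label{eq:moments}
p(|y|^2)\le C,\qquad p^{\le j}(|y|^3)\le C+C\sum_{i=1}^jw_i\Big(\frac{\eta_i}{w_i}\Big)^{3/2}=C+C\sum_{i=1}^j\frac{\eta_i^2}{\delta_i}\le C\Big(1+\frac{\eta_j^2}{\delta_j}\Big).
\end{equation}

\emph{Step 2: the plan.} Start with all $\zeta_j=0$ and let $p$ evolve by \eqref{eq:bayes}. Each component remains a multiple of a Gaussian, because $\log\cE_{s,t}$ is a concave quadratic function of $a$. When some $|\zeta_j|$ reaches $\rho$, replace $p$ by the mixture with $\zeta_j=0$ and all other $\zeta_i$ unchanged. This is a reset of level $j$. Simultaneous resets are performed in increasing order of level. Then $|\zeta_j|\le\rho$ at all times, and (1) and (2) follow from Step 1. In particular, $|\hth|=|Ge_J|\le C\delta_J$ and $p_t(|a|^2)\le C(1+|X_t|^2)$.

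\emph{Step 3: dynamics between resets.} By \eqref{eq:KS},
\begin{align*}
\dd M_j&=(Ge_j-M_j\hth)\cdot\dd I,\\
\dd e_j&=(V_jG^\top-e_j\hth^\top-M_j\nabla u\,\sigma)\,\dd I-p^{\le j}(\cD u)\,\dd t.
\end{align*}
The first diffusion coefficient is bounded by $C\delta_j$. The second is bounded by $Cg_j$, because $|V_j-\Sigma-\kappa_j\Id|$, $|e_j|$ and $1-M_j$ are all at most $C\eta_j$. Next apply \eqref{eq:KS} to $yy^\top$ restricted to the labels $\le j$, and It\^o's formula to $\Sigma(t,X_t)$. This shows that the diffusion coefficient of $V_j-\Sigma$ is bounded by $C(1+p^{\le j}(|y|^3))$. All the drifts are bounded by $C(1+|X_t|)$, since $|\cD u|+|\cD\Sigma|\le C(1+|x|+|y|)$ and $p(|y|^2)\le C$.

Using \eqref{eq:moments} and $\delta_j/w_j=\eta_j/\delta_j\le g_j/\delta_j$, we obtain
\[
\dd\zeta_j=\beta_j\,\dd t+\gamma_j\,\dd I,\qquad |\beta_j|\le\frac{C(1+|X_t|)}{\delta_j},\qquad |\gamma_j|\le C\Big(\frac{g_j}{\delta_j}+\frac1{\eta_j}\Big).
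\]
Under $\Q$, the process $\int(\beta_j\dd t+\gamma_j\dd I)$ stopped at $T\wedge\sup_k\tau_k$ therefore has uniformly continuous paths. It moves by $\rho$ between consecutive resets of level $j$, since resets of other levels leave $\zeta_j$ unchanged. Hence the resets do not accumulate, and we have a plan to which Lemma \ref{lem:realize} applies.

\emph{Step 4: counting resets.} Each reset of level $j$ lowers $|\zeta_j|^2$ by $\rho^2$. It\^o's formula gives
\[
\rho^2\cR_j\le\int_0^T\big(|\gamma_j|^2+2\rho|\beta_j|\big)\dd t+2\int_0^T\zeta_j^\top\gamma_j\,\dd I.
\]
By \eqref{eq:param},
\[
w_j|\gamma_j|^2\le C\Big(\frac{g_j^2}{\eta_j}+\frac{8^{-j}}\delta\Big),\qquad w_j|\beta_j|\le C4^{-j}(1+|X_t|),\qquad w_j|\gamma_j|\le C4^{-j}.
\]
So the inequality in \eqref{eq:resets} holds with
\[
\Xi_j=C\Big(1+\sup_{t\le T}|X_t|+\Big|\int_0^T4^jw_j\zeta_j^\top\gamma_j\,\dd I\Big|\Big).
\]
In the execution $I$ is a Brownian motion, and Gr\"onwall's inequality gives $\sup_t|X_t|\le C(1+\sup_t|\int_0^t\sigma\dd I|)$. Both stochastic integrals have integrands bounded by $C$, so $\E e^{\Xi_j}\le C$.
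\end{proof}

\subsection{Proofs of Theorems \ref{thm:faithful} and \ref{thm:zero}, and of the upper bound in Theorem \ref{thm:main}}\label{sec:upper}

A reset of level $j$ moves the filter by at most $Cw_j$ in total variation. This follows from Proposition \ref{prop:ladder}(2) for $j\ge1$, and from Proposition \ref{prop:ladder}(1) for $j=0$, as $w_0=\delta$. With maximal couplings, \eqref{eq:cost}, \eqref{eq:resets} and \eqref{eq:pinsker} yield
\begin{equation}\label{eq:summary}
\E S\le C\Big(\frac1\delta+\sum_{j=0}^J\frac{g_j^2}{\eta_j}\Big),\qquad \TV(\Law(X),\Q)\le C8^{-J}\delta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:faithful}]
Take $\delta=1/n$, $\kappa_0=0$ and $\eta_j=\min(2^j,J)/n$. Then $\kappa_J\le J^2/n\le1$ and $\sum_{j=0}^J1/\eta_j\le4n$. Since $g_j\le C$, the claims follow from \eqref{eq:summary} and Proposition \ref{prop:ladder}(1).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zero}]
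Replacing $\Sigma$ by $V$ does not change $\Q$, so we may assume that $\Sigma G^\top=\nabla u\,\sigma$. Take $\delta=\bar\delta$, $\kappa_0=-\delta$ and $\eta_j=2^{-j}\delta$. Then $\kappa_j=-\eta_j$, and hence $g_j\le C\eta_j$. By \eqref{eq:summary}, $\E S$ is bounded uniformly in $J$, while the error tends to zero as $J\to\infty$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:main}]
To enforce the budget on every path, we choose kernels under which the number of switches concentrates. For large $n$, take $\delta=n^{-1/2}$, $\kappa_0=0$, $\eta_j=\delta$ and $J=\lfloor\sqrt n\rfloor$.

At a reset of level $0$, redraw the labelled action from $\nu_k$. At a reset of level $j\ge1$, redraw it with probability one if its label is $j$ or $j+1$, and with probability $8w_j$ if its label is $0$. Keep it otherwise. This redraw is made from the normalization of $\nu_k^j+\nu_k^{j+1}+8w_j\nu_k^0$.

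By Proposition \ref{prop:ladder}(1)--(2), these kernels send $\nu_k^-$ to $\nu_k$, and each redraw produces the label $0$ with conditional probability at least $1/2$. The law of the state does not depend on the kernels, so the error is at most $C8^{-J}$.

Let $D$ be the number of redraws, and $D_0$ the number of redraws made while the label is $0$. The conditional probability that the $k$th reset contributes to $D_0$ is at most $\lambda_k$, where $\lambda_k=1$ at level $0$ and $\lambda_k=8w_j$ at level $j\ge1$. Since $1+(e-1)\lambda\le e^{2\lambda}$, the corresponding exponential supermartingale gives
\[
\E\exp\Big(D_0-2\sum_k\lambda_k\Big)\le1.
\]
Put $\Xi=\frac12\sum_j4^{-j}\Xi_j$. Jensen's inequality gives $\E e^\Xi\le C$, and \eqref{eq:resets} gives
\[
\sum_k\lambda_k=\cR_0+8\sum_{j=1}^Jw_j\cR_j\le C_1(n+\sqrt n\,\Xi).
\]
Hence $\PP(D_0>l)\le Ce^{-\sqrt n}$ for $l=\lceil(4C_1+1)n\rceil$.

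At most $D_0+1$ redraws produce the label $0$, because the redraw following such a redraw is counted by $D_0$. On $\{D_0\le l,\ D\ge8l\}$, at most $2l$ of the first $8l$ redraws therefore produce the label $0$. By the Azuma--Hoeffding inequality, this has probability at most $e^{-l}$. As $S\le D$, we get $\PP(S\ge8l)\le Ce^{-\sqrt n}$.

Finally, set the action equal to $0$ from the time of the $8l$-th switch onwards, and solve \eqref{eq:sde} with the same $W$. The new execution has at most $8l$ switches. Its state differs from the old one with probability at most $Ce^{-\sqrt n}$. For large $N$, take the largest $n$ with $8l\le N$. The remaining values of $N$ are covered by enlarging $C$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{thm:main}}\label{sec:lower}

\emph{Step 1: localization.} At $(t_*,x_*)$, the function $V\mapsto|VG^\top-\nabla u\,\sigma|/(1+\tr V)$ is continuous and positive on the cone of positive semidefinite matrices. It stays away from zero at infinity because $G$ has rank $m$. By continuity of the coefficients, there are $c_0>0$ and a neighbourhood $O$ of $(t_*,x_*)$ on which
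\begin{equation}\label{eq:coercive}
|VG^\top-\nabla u\,\sigma|\ge2c_0(1+\tr V)\quad\text{for all }V\succeq0,\qquad |Gz|\ge c_0|z|\quad\text{for all }z\in\R^m.
\end{equation}
Take $R,K,c_*,\varepsilon_*$ from Lemma \ref{lem:good}. Let $J$ be a sufficiently large integer, where the threshold does not depend on $N$. Suppose that an execution with $\E S\le N$ has error at most $\varepsilon=c_08^{-J}/K$. It suffices to prove that
\begin{equation}\label{eq:goal}
J^2\le CN.
\end{equation}
The set $\Gamma$ of Lemma \ref{lem:good} has $\mu(\Gamma)\ge c_*$, and on it $|\hth|\le c_08^{-J}$ and $|p(y)|\le8^{-J}$. After removing a $\mu$-null set, $p(|y|^2)<\infty$ on $\Gamma$.

\emph{Step 2: truncated moments.} Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$. For $j\ge0$ put
\[
\chi_j=\chi(2^{-j}|y|),\qquad f_j=y\chi_j,\qquad Y_j=p(f_j),\qquad n_j=2^{-j}\mathcal V(f_j).
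\]
On $\{|x|\le R\}$ we have $|f_j|+|\cD f_j|\le C(1+|y|)\mathbf 1_{\{|y|\le2^{j+1}\}}$. Hence $\sum_j2^{-j}(|f_j|+|\cD f_j|)\le C$ there, uniformly in $a$. Bounding each jump of $f_j$ by the sum of the sizes of its two endpoint values gives
\begin{equation}\label{eq:budget}
\sum_{j\ge0}n_j\le C(1+\E S)\le CN.
\end{equation}
Lemma \ref{lem:occ} gives, for all $r>0$,
\begin{equation}\label{eq:occj}
\int_\Gamma|Z(f_j)|^2\,\mathbf 1_{\{2^j|Y_j|\le r\}}\,\dd\mu\le Crn_j.
\end{equation}
On $\Gamma$ define
\[
U_j=1+p(|y|^2\chi_j),\qquad q_j=\sum_{i>j}2^{j-i}(U_i-U_{i-1}).
\]
At each point, the sequence $U_j$ is nondecreasing and bounded. The function $\chi_i-\chi_{i-1}$ is nonnegative and vanishes for $|y|\le2^{i-1}$. Summing over $i>j$ yields $2^jp(|y|(1-\chi_j))\le2q_j$. Consequently
\begin{equation}\label{eq:Yj}
2^j|Y_j|\le2q_j+2^j8^{-J},\qquad p(|y|>2^j)\le4^{-j}(U_j+2q_j).
\end{equation}

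\emph{Step 3: the cost of one scale.} The Jacobian of $y\mapsto y\chi_j$ is bounded uniformly in $j$, and it equals $\Id$ for $|y|\le2^j$. Also $|Y_j|\le U_j^{1/2}$. On $\Gamma\cap\{q_j\le4U_j\}$, \eqref{eq:Z} and \eqref{eq:Yj} therefore give
\[
\big|Z(f_j)-\big(p(yy^\top\chi_j)G^\top-\nabla u\,\sigma\big)\big|\le|Y_j||\hth|+Cp(|y|>2^j)\le C(8^{-J}+4^{-j})U_j.
\]
By \eqref{eq:coercive}, there is a fixed $j_0$ such that $|Z(f_j)|\ge c_0U_j$ on this set whenever $j,J\ge j_0$. For $s>0$ let
\[
E_j(s)=\Gamma\cap\big\{q_j\le4U_j,\ 2^j|Y_j|\le sU_j^{3/2}\big\}.
\]
Split this set according to $2^l\le U_j<2^{l+1}$, $l\ge0$, and apply \eqref{eq:occj} with $r=s2^{3(l+1)/2}$ to each piece. We obtain
\begin{equation}\label{eq:Ej}
\mu(E_j(s))\le\sum_{l\ge0}C4^{-l}2^{3l/2}sn_j\le Csn_j,\qquad j\ge j_0.
\end{equation}

\emph{Step 4: a pointwise alternative.} We claim that each point of $\Gamma$ lies either
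\begin{enumerate}
\item[(a)] in $E_k(9/J^2)$ for some $k\ge J$, or
\item[(b)] in $E_j(45/J)$ for at least $J/4$ indices $j\in[j_0,J)$.
\end{enumerate}
Fix the point. Since $(U_k)$ is bounded, some $k\ge J$ maximizes $2^{-2k/3}U_k$ over $k\ge J$. Then
\begin{equation}\label{eq:max}
U_i\le2^{2(i-k)/3}U_k\quad\text{for all }i\ge J.
\end{equation}
As $\sum_{l\ge1}2^{-l/3}<4$, this gives $q_k\le4U_k$. Taking $i=J$ in \eqref{eq:max} gives $U_k^{3/2}\ge2^{k-J}$. By \eqref{eq:Yj},
\[
2^k|Y_k|\le8U_k+4^{-J}U_k^{3/2}.
\]
If $U_k\ge J^4$, the right-hand side is at most $9J^{-2}U_k^{3/2}$, and (a) holds.

Suppose instead that $U_k<J^4$. Then \eqref{eq:max} gives $U_i\le2^{2(i-J)/3}J^4$ for $i\ge J$. Put $H_j=U_j+q_j$, so that $H_0\ge1$ and $H_J\le5J^4$. The definition of $q_j$ gives $2q_j=U_{j+1}-U_j+q_{j+1}$, that is,
\[
H_{j+1}=H_j+q_j.
\]
If $q_j>U_j$, then $H_{j+1}\ge\frac32H_j$. This happens for at most $\log_{3/2}(5J^4)$ indices $j<J$. If $q_j\le U_j$, then $H_{j+1}\le3U_j$, and so
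\[
H_j^{-1/2}-H_{j+1}^{-1/2}\ge\frac{q_j}{2H_{j+1}^{3/2}}\ge\frac{q_j}{11\,U_j^{3/2}}.
\]
The left-hand sides sum to at most $1$. Hence at most $J/2$ of the indices with $q_j\le U_j$ have $q_j>22U_j^{3/2}/J$. For large $J$, at least $J/4$ indices $j\in[j_0,J)$ therefore satisfy both $q_j\le U_j$ and $q_j\le22U_j^{3/2}/J$. For them, \eqref{eq:Yj} gives $2^j|Y_j|\le45U_j^{3/2}/J$. Thus (b) holds.

\emph{Step 5: conclusion.} By Step 4, \eqref{eq:Ej} and \eqref{eq:budget},
\[
c_*\le\mu(\Gamma)\le\sum_{k\ge J}\mu\big(E_k(9/J^2)\big)+\frac4J\sum_{j_0\le j<J}\mu\big(E_j(45/J)\big)\le\frac C{J^2}\sum_{j\ge0}n_j\le\frac{CN}{J^2}.
\]
This is \eqref{eq:goal}.\qed

\subsection{Proof of Theorem \ref{thm:compact}}\label{sec:compactproof}
(1) Take the plan $\tau_k=t_k$, $\nu_k=\bpi(\cdot|t_k,X_{t_k})$, $0\le k<n$. With the kernels $\Pi_k(a,\cdot)=\nu_k$, Lemma \ref{lem:realize} produces the sampled dynamics. With maximal couplings it produces an execution with the same state law.

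Since $\theta$ is bounded, \eqref{eq:weights} gives $\E[(\omega_t(a)-1)^2\,|\,\cF_{t_k}]\le C/n$ for $t\in[t_k,t_{k+1}]$. Integrating against $\nu_k$ yields
\[
\E\,\TV(p_t,\nu_k)^2\le C/n\quad(t_k\le t<t_{k+1}),\qquad \E\,\TV(\nu_{k+1}^-,\nu_k)^2\le C/n.
\]
By (H.\ref{H:compact}), also $\E\,\TV(\nu_k,\bpi(\cdot|t,X_t))^2\le C/n$ on $[t_k,t_{k+1}]$. Hence \eqref{eq:cost} gives $\E S\le C\sqrt n$. Since $\theta$ has mean zero under $\bpi$, we have $|\hth_t|\le C\TV(p_t,\bpi(\cdot|t,X_t))$. By \eqref{eq:pinsker}, the error is at most $C/\sqrt n$. Choosing $n$ as a small multiple of $N^2$ gives $\err(N)\le C/N$.

(2) The set of probability measures on $A$ is compact. So there are $c_0\in(0,1)$ and a neighbourhood $O$ of $(t_*,x_*)$ on which
\[
|\nu(\theta)|+|\nu(\theta\theta^\top+\nabla\theta\,\sigma)|\ge3c_0\quad\text{for all }\nu.
\]
Consider an execution with $\E S\le N$ and error at most $\varepsilon$, where $0<\varepsilon\le\min(\varepsilon_*,c_0/K)$. On the set $\Gamma$ of Lemma \ref{lem:good},
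\[
|Z(\theta)|=|p(\theta\theta^\top+\nabla\theta\,\sigma)-\hth\hth^\top|\ge c_0.
\]
Lemma \ref{lem:occ} with $f=\theta$ and $r=K\varepsilon$ gives $c_0^2c_*\le C\varepsilon(1+N)$. Thus $\err(N)\ge c/N$. Applying this bound to the execution of part (1) gives the lower bound for $X^{\mathscr G_n}$.\qed

\subsection{Proofs of Propositions \ref{prop:value} and \ref{prop:LQ}}\label{sec:appproof}

\begin{proof}[Proof of Proposition \ref{prop:value}]
Under $\Q$, the density $L$ is the stochastic exponential of $\int\hth\cdot\dd\aW$, and $|\hth|\le C8^{-J}/n$. Hence $\E^\Q(L_T-1)^2\le e^{T\|\hth\|_\infty^2}-1\le C(8^{-J}/n)^2$. The first claim follows from the Cauchy--Schwarz inequality.

Let $\tilde r(t,x)=\int r(t,x,a)\bpi(\dd a|t,x)$. We have $\E\,r(t,X_t,a_t)=\E\,p_t(r)$. By Theorem \ref{thm:faithful}, $|p_t(r)-\tilde r(t,X_t)|$ is at most $C\|r\|_\infty/n$ in the bounded case. In the quadratic case, expanding $r$ around $a=u$ bounds it by $C_r(1+|X_t|)J^2/n$. It remains to apply the first claim to $h(X)=\int_0^T\tilde r(t,X_t)\dd t$.
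\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:LQ}]
Conditions (H.\ref{H:standing}) and (H.\ref{H:gauss}) are clear. Choose $t$ with $P_tB\ne0$, and suppose that $V\succeq0$ solves \eqref{eq:matrix}. Multiplying by $P_tB$ on the right and taking traces gives
\[
0\le\tr(VB^\top P_tB)=-\tr\big(D^{-1}B^\top P_t\sigma\sigma^\top P_tB\big)<0,
\]
a contradiction. So (H.\ref{H:obstruction}) holds, and Theorem \ref{thm:main} applies.
\end{proof}

\appendix
\section{Proofs of Lemmas \ref{lem:realize}, \ref{lem:good} and \ref{lem:occ}}\label{sec:appendix}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
Enlarge the canonical space by independent uniform variables $\xi_0,\xi_1,\dots$, and call the product measure $\PP^0$. Include all the $\xi_k$ in the initial $\sigma$-algebra of the enlarged filtration. Use $\xi_0$ to draw $\alpha_0$ from $\nu_0$, and $\xi_k$ to draw $\alpha_k$ from $\Pi_k(\alpha_{k-1},\cdot)$. Let $a_t=\alpha_k$ on $[\tau_k,\tau_{k+1})$.

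Let $\Lambda$ and $L$ be the stochastic exponentials of $\int\theta(t,X_t,a_t)\cdot\dd\aW_t$ and $\int\hth_t\cdot\dd\aW_t$. On $[\tau_k,\tau_{k+1}]$ we have $\Lambda_t=\Lambda_{\tau_k}\cE_{\tau_k,t}(\alpha_k)$, and $L_t=L_{\tau_k}\ell_t$ by \eqref{eq:weights}. Condition on the whole path $X$. Induction on $k$, using \eqref{eq:bayes} and $\nu_k^-\Pi_k=\nu_k$, gives for bounded measurable $f$
\begin{equation}\label{eq:induct}
\begin{gathered}
\E^0[\Lambda_{\tau_k}f(\alpha_{k-1})\,|\,X]=L_{\tau_k}\nu_k^-(f),\qquad
\E^0[\Lambda_{\tau_k}f(\alpha_k)\,|\,X]=L_{\tau_k}\nu_k(f),\\
\E^0[\Lambda_tf(a_t)\,|\,X]=L_t\,p_t(f).
\end{gathered}
\end{equation}
Since $\hth$ is bounded, $\E^0\Lambda_T=\E^\Q L_T=1$. Let $\PP=\Lambda_T\cdot\PP^0$. By Girsanov's theorem, $W=\aW-\int\theta(t,X_t,a_t)\dd t$ is a $\PP$-Brownian motion, and \eqref{eq:sde} holds.

The law of $X$ is $L_T\cdot\Q$, which does not involve the kernels. Bayes' formula and \eqref{eq:induct} identify $p$ as the filter. In its own filtration, $X$ has a drift of linear growth and a bounded volatility. Hence $\E\int_0^T|a_t|^2\dd t=\E\int_0^Tp_t(|a|^2)\dd t<\infty$.

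The density $\Lambda_{\tau_k\wedge T}$ is measurable with respect to $\cF_{\tau_k\wedge T}\vee\sigma(\xi_0,\dots,\xi_{k-1})$. So under $\PP$ the variable $\xi_k$ is still uniform and independent of this $\sigma$-algebra, which is the meaning of fresh randomness. For maximal couplings, \eqref{eq:induct} gives
\[
\PP(\alpha_k\ne\alpha_{k-1},\ \tau_k\le T)=\E^\Q\big[L_{\tau_k}\TV(\nu_k^-,\nu_k)\mathbf 1_{\{\tau_k\le T\}}\big]=\E\big[\TV(\nu_k^-,\nu_k)\mathbf 1_{\{\tau_k\le T\}}\big].
\]
Summing over $k$ proves \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:good}]
The law of a nondegenerate diffusion charges every nonempty open set of paths starting at $x_0$ \cite{SV}. So for large $R$, the set $\{t<\tau_R,\ (t,X_t)\in O\}$ has positive $\dd t\otimes\Q$-measure, say $3c_*$. Its $\mu$-measure is at least $3c_*-T\varepsilon$, which is at least $2c_*$ for small $\varepsilon_*$.

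The density process $L$ is a continuous $\Q$-martingale with $L_0=1$ and $\E^\Q|L_T-1|\le2\varepsilon$. Let $\lambda=\sqrt K\varepsilon$, and assume $\lambda\le1/2$. Let $\tau$ be the first time at which $|L-1|=\lambda$. Doob's inequality gives
\[
\PP(\tau\le T)\le\tfrac32\,\Q(\tau\le T)\le3/\sqrt K.
\]
By \eqref{eq:density} and It\^o's isometry,
\[
\E\int_0^{\tau\wedge T}|\hth_t|^2\dd t\le\frac94\,\E\int_0^{\tau\wedge T}\frac{|\hth_t|^2}{L_t^2}\dd t=\frac94\,\E\Big(\frac1{L_{\tau\wedge T}}-1\Big)^2\le9\lambda^2.
\]
Therefore $\mu(|\hth|>K\varepsilon)\le3T/\sqrt K+9/K$. Choose $K$ so that this is at most $c_*$, and then decrease $\varepsilon_*$ so that $\sqrt K\varepsilon_*\le1/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:occ}]
By summing over components, we may assume that $k=1$. Stop all processes at $\tau_R$, which is an $(\cF_t^X)$-stopping time. It\^o's formula between switches gives
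\[
f_t=f_0+F_t+\int_0^t\nabla f\,\sigma\,\dd W,\qquad F_t=\sum_{0<s\le t}(f_s-f_{s-})+\int_0^t\cD f\,\dd s.
\]
The process $F$ has integrable variation. Let $\widehat F$ be its dual predictable projection on $(\cF_t^X)$, whose expected variation is at most that of $F$. Let $Y_t=p_t(f)$, in its c\`adl\`ag version. Then $M=Y-Y_0-\widehat F$ is an $(\cF^X_t)$-martingale, and $\sup_t|M_t|$ is integrable.

We first compute $[Y,I]$. By further stopping we may assume for this purpose that $I$ is bounded. Since $\dd I=\dd W+(\theta-\hth)\dd t$, the process
\[
f_tI_t-\int_0^tI\,\dd F-\int_0^t\big(f(\theta-\hth)+(\nabla f\,\sigma)^\top\big)\dd s
\]
is a martingale. Projecting on $(\cF_t^X)$ shows that $YI-\int I\dd\widehat F-\int Z(f)^\top\dd t$ is a martingale. Integration by parts shows that $YI-\int I\dd\widehat F-[Y,I]$ is a local martingale. The difference is continuous and of finite variation, so $[Y,I]=\int Z(f)^\top\dd t$. As $I$ is a Brownian motion, the continuous martingale part $Y^c$ of $Y$ satisfies $\dd\langle Y^c\rangle_t\ge|Z_t(f)|^2\dd t$.

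Now apply It\^o's formula to $\psi(Y)$, where $\psi(z)=\sqrt{r^2+z^2}$. The jump corrections are nonnegative by convexity. Since $|\psi'|\le1$, the integral $\int\psi'(Y_-)\dd M$ is a martingale. Using $r\le\psi(z)\le r+|z|$, we obtain
\[
\frac12\,\E\int_0^{\tau_R}\psi''(Y_t)|Z_t(f)|^2\dd t\le\E|Y_{\tau_R}|+\E\int_0^{\tau_R}|\dd\widehat F|\le\mathcal V(f).
\]
Finally, $\psi''(z)\ge2^{-3/2}/r$ for $|z|\le r$, and $2^{5/2}<6$.
\end{proof}

\end{document}
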